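# How Long Must an A/B Test Run? A Sharp Threshold for Long-Run Effects Under Autoregressive Dynamics of Unknown Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects in A/B tests often fade, and a launch decision depends on where they settle. State-space models promise to reveal that level before the fading is over. We determine how far this is possible. The effect is an unknown level plus any number of independent Gaussian AR(1) components, with unknown coefficients in $[0,\beta]$ and initial means of total size at most $B$. Sampling noise is Gaussian and the baseline may drift arbitrarily. Let $S$ bound the long-run noise variance per period, with $\beta$, $B$ and $S$ known and $L=\log(B^2/S)\ge1$.

For every duration $T$, we find the minimax mean squared error for the long-run effect over all response-adaptive designs and all estimators, up to factors depending only on $\beta$. There is a threshold at $T^*=L/(4kK(k))$, where $k=(1-\beta)/(1+\beta)$ and $K$ is the complete elliptic integral of the first kind. At a fixed fraction $\rho<1$ of this duration, the risk has order $B^2(S/B^2)^{\gamma}$ for an explicit $\gamma<1$. Once $T-T^*\gg L^{1/3}$, it equals $(1+o(1))S/(T-T^*)$. As $\beta\to1$, we have $T^*\sim L/(\pi(1-\beta))$ and $\gamma\to\frac2\pi\{\arcsin\sqrt\rho+\sqrt{\rho(1-\rho)}\}$. Neyman allocation and a suitable Kalman filter attain these bounds.

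## 1 INTRODUCTION

An online experiment may have millions of users but only a few weeks. During those weeks the measured effect mixes the lasting value of a change with a reaction to its novelty. Shao, Wei and Wang (2026) argue that predictable dynamics of this kind can be exploited. They model arm means as autoregressive states, estimate them by Kalman smoothing, and adapt the allocation. They also let subgroups have different autoregressive coefficients. When subgroup labels are unrecorded, the overall effect then follows a state-space model of unknown order. We ask how much waiting such a model can replace by a larger sample.

**Remark.** Shao et al. estimate the running average of the effect. They also define its limit $\tau_\infty$, but their AR(1) specification sends both arm means toward zero and so fixes $\tau_\infty=0$. Here that limit is unknown and is the target.

One industry practice is to discard the first days of data (Sigerson et al., 2026). Such burn-in is also used in switchback experiments under geometric mixing (Hu and Wager, 2022). Another practice is to fit a single exponential and report its asymptote (Hohnhold et al., 2015; Sadeghi et al., 2021), which presumes a common decay rate. A third approach relies on observed surrogates or an observed Markov state (Athey et al., 2019; Huang et al., 2023; Tran et al., 2023). We assume neither.

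Our starting point is the classical theory of linear functionals over convex classes (Donoho, 1994; Armstrong and Kolesár, 2018). It reduces the problem to an extremal problem for polynomials, as in work on unseen species (Wu and Yang, 2019; Polyanskiy and Wu, 2019). The noiseless case is Chebyshev acceleration (Golub and Varga, 1961). The noisy case is essentially the regularized Chebyshev problem of Scieur et al. (2016), who evaluate it numerically. Barré et al. (2022) give upper bounds for a constrained variant. To our knowledge, its order for all degrees and noise levels has not been determined.

The closest sharp result is that of Brown and Grabovsky (2024). They show that relative precision $\epsilon$ on $[0,1]$ determines a completely monotone function at a fixed $x>1$ to precision $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$; see also Demanet and Townsend (2019). Our observations are discrete and randomly perturbed, the target is the limit, and the window grows with the precision. This produces a threshold and an efficiency constant that have no counterpart in their theorem.

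**Contributions.** For the Gaussian model of Section 2, we first determine the order of the minimax risk at every duration, including the critical window, and its exact leading constant beyond that window. Second, we show that if the effect has no random innovations and traffic can be moved between periods, novelty costs nothing to first order at any fixed multiple greater than one of the critical duration. Third, we give a confidence sequence whose width is optimal up to a logarithmic factor. Finally, we show that the same exponent holds for user panels with reversible hidden Markov dynamics, under an eigenvalue bound and a warm-start condition, even if users can be switched between arms adaptively.

## 2 NOTATION, PROBLEM STATEMENT, AND ASSUMPTIONS

In each period $t=1,\dots,T$, we observe $n$ units. Unit $i$ receives $D_{it}\in\{0,1\}$ and has outcome
$$Y_{it}=\mu_t(D_{it})+\sigma_{D_{it}}\varepsilon_{it}.$$
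The effect $\tau_t=\mu_t(1)-\mu_t(0)$ follows
$$\tau_t=\tau_\infty+\sum_{j=1}^J\xi_{t,j},\qquad \xi_{t,j}=\beta_j\xi_{t-1,j}+\eta_{t,j},\qquad \eta_{t,j}\sim\mathcal N(0,q_j).\tag{1}$$

**Example 1: A single decay rate.** If both arms revert to their own levels with the same AR(1) coefficient, then $J=1$. Shocks shared by the arms cancel and do not contribute to $q_1$.

**Example 2: Unrecorded subgroups.** If subgroups habituate at different speeds, $\xi_{t,j}$ is the transient effect in subgroup $j$ multiplied by its population share.

**Target estimand.** We estimate $\tau_\infty$, the almost sure limit of the running average of $\tau_t$.

**Assumption 2.1** (Adaptive allocation). Each assignment is a function of previously observed data and an independent random seed. Positivity is not required.

**Assumption 2.2** (Sampling noise). The $\varepsilon_{it}$ are independent standard normal variables, independent of the arm means. The scales $\sigma_0,\sigma_1>0$ are known.

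**Assumption 2.3** (State-space model). All innovations and initial states are independent, with $\xi_{0,j}\sim\mathcal N(A_j,q_j/(1-\beta_j^2))$. For known $\beta\in(0,1)$, $B>0$ and $q\ge0$,
$$0\le\beta_j\le\beta,\qquad \sum_j|A_j|\le B,\qquad \sum_jq_j\le q.$$
The level $\tau_\infty\in\mathbb R$, the finite order $J$ and the triples $(\beta_j,A_j,q_j)$ are unknown.

**Assumption 2.4** (Baseline). The process $\mu_t(0)$ is otherwise arbitrary and may depend on the effect process.

Put
$$\sigma=\sigma_0+\sigma_1,\qquad S=\frac{\sigma^2}{n}+\frac{q}{(1-\beta)^2},\qquad L=\log\frac{B^2}{S}.$$
We assume $L\ge1$. The results are most informative when $L$ is large, meaning that novelty may be large relative to both sampling noise and shocks to the effect. If $q=0$ and the other constants are fixed, then $L=\log n+O(1)$.

**Problem statement.** Determine
$$R_T=\inf_{\text{design},\,\hat\tau}\ \sup\ \mathbb E(\hat\tau-\tau_\infty)^2,$$
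where the supremum is over all models satisfying these assumptions.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\beta$ unless stated otherwise. Write $\Lambda=[0,\beta]$ and let $\mathbb T$ be the unit circle. The norm $\|\cdot\|_\Lambda$ is the supremum on $\Lambda$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb T,d\theta/2\pi)$.

## 3 ESTIMATORS

Neyman allocation treats $n\sigma_1/\sigma$ units in each period. We take this number to be an integer. The lower bounds do not need this convention, and for fixed $\sigma_0,\sigma_1$ rounding multiplies the upper bounds by $1+O(1/n)$. The difference in sample means is then
$$\Delta_t=\tau_\infty+\sum_jA_j\beta_j^t+e_t,\tag{2}$$
where $e_t$ is centered, stationary and Gaussian, with spectral density
$$\sigma^2/n+\sum_jq_j|1-\beta_je^{i\theta}|^{-2}\le S.$$

### 3.1 Burn-In Estimators

**Definition 3.1** (Burn-in estimator). A burn-in estimator is any average $\sum_tw_t\Delta_t$ with fixed nonnegative weights summing to one.

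This includes the naive time average. The worst-case bias is at least $B\beta^T$, which falls to $\sqrt S$ only at
$$T^{\rm Burn}=\frac{L}{2\log(1/\beta)}.$$

### 3.2 A Robust Kalman Filter

For $w\in\mathbb R^T$, let $P_w(z)=\sum_{t=1}^Tw_tz^t$.

**Definition 3.2** (Robust Kalman estimator). Set $\hat\tau_T=\sum_tw_t^*\Delta_t$, where $w^*$ solves the strictly convex program
$$r_T=\min_{P_w(1)=1}\big\{B^2\|P_w\|_\Lambda^2+S\|P_w\|_2^2\big\}.\tag{3}$$

**Proposition 3.3.** *Under Assumptions 2.1–2.4, the worst-case risk of $\hat\tau_T$ is at most $r_T$. This estimator is the Kalman estimate of a diffuse constant level in a model with observation variance $S$ and finitely many AR(1) states without innovations.*

*Proof.* By (2), the bias is $\sum_jA_jP_{w^*}(\beta_j)$ and the variance is at most $S\|P_{w^*}\|_2^2$. Next write $\|P_w\|_\Lambda^2=\max_p\int P_w^2\,dp$ over probability measures on $\Lambda$. The minimax theorem gives a saddle point $(w^*,p^*)$. Only finitely many moments matter, so $p^*$ can be finitely supported. Give each atom $x$ a state with coefficient $x$ and centered initial law of variance $B^2p^*(\{x\})$. Then $w^*$ is the vector of generalized least squares weights for the level, which is what the diffuse filter computes. □

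## 4 STUDY DESIGN AND STATISTICAL INFERENCE

**Definition 4.1** (Critical duration and exponent). Let $k=(1-\beta)/(1+\beta)$ and $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$. Set
$$\lambda_*=2kK(k),\qquad T^*=\frac{L}{2\lambda_*}.$$
For $b\in[0,\infty]$ and $s>0$, put $y(s)=s\sqrt{(1+b^2)/(s^2+b^2)}$, read as $s$ when $b=\infty$. With $a=y(k)\in[k,1]$, define
$$\psi_b(s)=\frac ka\sqrt{\frac{2(1+a)\,(y(s)+a)}{(y(s)+1)(s^2-k^2)(s^2-1)}},\qquad G(b)=\int_0^k\psi_b,\qquad H(b)=\int_1^\infty\psi_b.$$
By Lemma A.2, $H$ increases strictly from $\lambda_*$ to $\operatorname{arcosh}(2/\beta+1)$. For $\rho\in(0,1]$, let $b$ solve $H(b)=\min\{\lambda_*/\rho,H(\infty)\}$, and set
$$\gamma_\beta(\rho)=\rho\,G(b)/\lambda_*.$$

**Theorem 4.2** (Minimax risk at every duration). *Under Assumptions 2.1–2.4, the following hold for all $L\ge1$ and $T\ge1$.*

*(i) If $\rho=T/T^*\le1$, then*
$$R_T\asymp B^2\Big(\frac{S}{B^2}\Big)^{\gamma_\beta(\rho)}\Big(\sqrt{1-\rho}+L^{-1/3}\Big).$$

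*(ii) If $T\ge T^*$, then*
$$R_T\asymp\frac{S}{T-T^*+L^{1/3}}\qquad\text{and}\qquad\Big|\sqrt{S/R_T}-\sqrt{T-T^*}\Big|\le CL^{1/6}.$$
*In particular, for fixed $\beta$, $R_T\sim S/(T-T^*)$ whenever $(T-T^*)/L^{1/3}\to\infty$.*

*Both parts also hold for $r_T$, so Neyman allocation with $\hat\tau_T$ attains these bounds.*

*Proof sketch.* A least favorable baseline makes all adaptive designs equally informative, and duality reduces the problem to (3). We solve explicitly a relaxation in which $\log|P_w|$ is replaced by a subharmonic function. Its mass lies on $\Lambda$ and on a circular arc, which closes at $z=1$ exactly when $T=T^*$. Discretizing this mass gives the zeros of a good polynomial. The lower bounds use harmonic measure below the threshold and a contour integral above it. See Appendix B.1. □

**Remark (Three regimes).** Let $T_0=L/(2H(\infty))$.

- For $T\le T_0$, the risk has order $B^2\exp\{-2T\operatorname{arcosh}(2/\beta-1)\}$. More users cannot improve its order.
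- For $T_0<T<T^*$, users substitute for time, but the exponent stays below one.
- Beyond the critical window, unknown novelty costs the equivalent of $T^*$ periods of data.

### 4.1 Allocation Strategies

Theorem 4.2 shows that adapting the split between arms cannot improve the minimax order, nor the leading constant beyond the window. Moving traffic between periods does improve the constant.

**Theorem 4.3** (Allocation over time). *Let $q=0$ and fix $\beta,B,\sigma_0,\sigma_1$. Suppose a total of $N\to\infty$ units may be divided adaptively among arms and periods, and $T\sim\rho\log N/(2\lambda_*)$.*

*(i) If $0<\rho<1$, the minimax risk is $N^{-\gamma_\beta(\rho)+o(1)}$.*

*(ii) If $\rho>1$, it is $(1+o(1))\sigma^2/N$, attained by a nonadaptive design.*

The value in (ii) is the optimal risk for an effect known to be constant. The proof is in Appendix B.2.

### 4.2 Efficiency Comparison

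**Theorem 4.4** (The exponent and the time saved).

*(i) The function $\gamma_\beta$ is continuous and nondecreasing on $(0,1]$, and equals one only at $\rho=1$.*

*(ii) For each $\rho\in(0,1]$,*
$$\lim_{\beta\to1}\gamma_\beta(\rho)=\frac2\pi\Big\{\arcsin\sqrt\rho+\sqrt{\rho(1-\rho)}\Big\}.\tag{4}$$

*(iii) For every $\beta$, $T^*<T^{\rm Burn}$. As $\beta\to1$, $T^*\sim L/(\pi(1-\beta))$ and $T^*/T^{\rm Burn}\to2/\pi$.*

The proof is in Appendix B.3. By (iii), full efficiency in Theorem 4.3 is possible while the novelty in the final period can still exceed the standard error by a power of $N$.

### 4.3 Confidence Sequences

Let $\mathbb P_0$ denote the model with $\tau_\infty=0$, $J=1$, $(\beta_1,A_1,q_1)=(\beta,0,q)$ and $\mu_t(0)=-\sigma_0\tau_t/\sigma$. It has no novelty effect.

**Theorem 4.5** (Continuous monitoring). *Suppose Assumptions 2.1–2.4 hold and $\alpha\in(0,1)$.*

*(i) Under Neyman allocation, with probability at least $1-\alpha$, all the intervals*
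$$\hat\tau_t\pm\sqrt{r_t\{1+2\log(t(t+1)/\alpha)\}},\qquad t\ge1,$$
*contain $\tau_\infty$.*

*(ii) Take any design and any intervals $(I_t)$ with this simultaneous coverage throughout the model class. For every $T$ and $\epsilon\in(0,1]$,*
$$\mathbb P_0\big(|I_t|<c\,\epsilon\sqrt{r_T}\text{ for some }t\le T\big)\le2\alpha+\epsilon.$$

The proof is in Appendix B.4. Part (ii) is an instance of the limits on adaptive inference studied by Low (1997). A good AR(1) fit does not justify a much narrower interval, because a higher-order model can imitate it and settle elsewhere.

## 5 EXTENSIONS AND DISCUSSIONS

### 5.1 Unknown Parameters and Misspecification

**Proposition 5.1** (Unknown decay bound). *Suppose Assumptions 2.1–2.4 hold with $q=0$. There is an estimator that does not use $\beta$ and, for every $\beta\in(0,1)$, has worst-case risk at most $C(L+\log T)R_T$ under Neyman allocation.*

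The proof, in Appendix B.5, uses the method of Lepski (1990).

The bound in Proposition 3.3 needs only centered errors in (2) with covariance at most $SI$. A periodic effect of known period $p$ that sums to zero over a cycle can be removed by multiplying $P_w$ by $p^{-1}\sum_{j<p}z^j$. This costs $p-1$ periods and increases neither norm in (3).

The autoregressive structure cannot be replaced by the envelope $|\mathbb E\tau_t-\tau_\infty|\le B\beta^t$. Under that assumption alone, the effect could be zero through period $T$ and equal to either of $\pm B\beta^T$ afterwards. Every procedure would then have worst-case risk at least $B^2\beta^{2T}$.

### 5.2 Incorporating User-Level Data

One might hope to do better by following individuals and switching their treatment. Consider $n$ users with hidden states in a finite set of unknown size. In period $t$, user $i$ moves according to the kernel $M_{D_{it}}$ and then produces a Bernoulli outcome with mean $\phi(X_{it})$. Transitions and outcomes use independent randomness, and assignments satisfy Assumption 2.1.

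Each unknown kernel $M_d$ is irreducible and reversible, with stationary law $p_d$ and all nontrivial eigenvalues in $[0,\beta]$. Users start independently from $p_0$. We impose the warm-start condition $p_0\le C_0p_1$ for a fixed $C_0\ge1/(1-\beta)$. The function $\phi$ is unknown, and the target is $p_1\phi-p_0\phi$.

**Theorem 5.2** (Hidden Markov users). *In this model, fix $\beta$, $C_0$ and $\rho\in(0,1)$, and let $T\sim\rho\log n/(2\lambda_*)$. The minimax mean squared error over all adaptive designs and all estimators using the full panel is $n^{-\gamma_\beta(\rho)+o(1)}$.*

The proof is in Appendix B.6. The upper bound uses only period averages from two fixed groups.

## 6 NUMERICAL ILLUSTRATION

The following values are evaluations of the formulas above, not simulations.

| $\beta$ | $T_0/L$ | $T^*/L$ | $T^{\rm Burn}/L$ |
|---|---|---|---|
| 0.5 | 0.22 | 0.46 | 0.72 |
| 0.7 | 0.25 | 0.89 | 1.40 |
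| 0.9 | 0.27 | 3.02 | 4.75 |
| 0.95 | 0.28 | 6.21 | 9.75 |

As $\beta\to1$, one quarter of the critical duration gives exponent $0.61$, against at most $0.16$ for burn-in. One half gives $0.82$, against at most $0.32$. For moderate $L$, the unspecified constants in Theorem 4.2 matter, and an experiment should be planned by solving (3) directly.

## 7 CONCLUSION

For mixtures of AR(1) effects with coefficients in $[0,\beta]$, users can replace waiting according to an explicit law. For slow decay, parametric precision takes about $L/\pi$ relaxation times, and no response-adaptive design lowers this threshold. We have not determined the leading constant below or inside the critical window. Our constants are not claimed to be uniform as $\beta\to1$, and negative or complex autoregressive roots are not covered.

# Supplementary Materials

## A USEFUL LEMMAS

We use the maximum principle, Riesz representation and basic properties of harmonic measure (Ransford, 1995). The relaxation to potentials follows the approach of Saff and Totik (1997). Write $U^\nu(z)=\int\log|z-\zeta|\,d\nu(\zeta)$.

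On $\mathbb T$, let $f(z)=\sigma^2/n+q|1-\beta z|^{-2}$ and $\|P\|_f=\|P\sqrt f\|_2$. Then
$$1\le\frac S{f(z)}\le\frac{|1-\beta z|^2}{(1-\beta)^2}\le1+C|z-1|^2.\tag{5}$$

**Lemma A.1** (Reduction for all designs). *Suppose $\kappa_1>0$ and $\kappa_2\ge0$ satisfy*
$$|P(1)|\le\kappa_1\|P\|_\Lambda+\kappa_2\|P\|_f\tag{6}$$
*for all real polynomials of degree at most $T$. Let $\Sigma$ be the $T\times T$ covariance matrix with spectral density $f$. There is a vector $h_t=1+\sum_jc_j\beta_j^t$, with finitely many $\beta_j\in\Lambda$, such that*
$$\sum_j|c_j|\le\kappa_1,\qquad h^\top\Sigma^{-1}h\le\kappa_2^2.$$
*There are also admissible models $\mathbb P_\vartheta$ with $\tau_\infty=\vartheta$, for $|\vartheta|\le B/\kappa_1$, under which the first $T$ periods of any design can be simulated from one draw of $\mathcal N(\vartheta h,\Sigma)$ without knowing $\vartheta$. Consequently,*
$$R_T\ge(\kappa_2^2+\pi^2\kappa_1^2/B^2)^{-1}.$$

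*Proof.* For $P=P_w$, the two terms on the right of (6) are the support functions of the compact convex sets
$$\kappa_1\operatorname{conv}\{\pm(x^t)_{t=1}^T:x\in\Lambda\}\qquad\text{and}\qquad\{h:h^\top\Sigma^{-1}h\le\kappa_2^2\}.$$
Their sum therefore contains the all-ones vector. This gives $h$.

Use components $(\beta_j,A_j,q_j)=(\beta_j,\vartheta c_j,0)$ and one further component $(\beta,0,q)$. Set $\mu_t(0)=-\sigma_0\tau_t/\sigma$, so that $\mu_t(1)=\sigma_1\tau_t/\sigma$. At $\vartheta=0$ this is the model $\mathbb P_0$ of Section 4.3.

Given the effect process, let $Z_{it}\sim\mathcal N(\tau_t/\sigma,1)$ independently. Reporting $\sigma_1Z_{it}$ for a treated unit and $-\sigma_0Z_{it}$ for a control unit reproduces the law of any adaptive experiment. The vector $(\sigma\bar Z_t)_{t\le T}$ has law $\mathcal N(\vartheta h,\Sigma)$. The residuals $Z_{it}-\bar Z_t$ are independent of it, and their law is free of $\vartheta$.

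Finally, the van Trees inequality with a squared-cosine prior (Gill and Levit, 1995) bounds the minimax risk in this Gaussian family on $|\vartheta|\le\vartheta_0$ below by $(h^\top\Sigma^{-1}h+\pi^2/\vartheta_0^2)^{-1}$. □

For $0\le b<\infty$, put $z_b=e^{2i\arctan b}$. Let $\Gamma_b$ be the closed arc of $\mathbb T$ from $z_b$ to $\bar z_b$ through $-1$, with $\Gamma_0=\mathbb T$.

**Lemma A.2** (Extremal potentials). *There are a probability measure $\nu_b$ on $\Lambda\cup\Gamma_b$ and a continuous, conjugation-symmetric function $u_b=U^{\nu_b}+\mathrm{const}$ with the following properties, uniformly in $b$.*

*(a) $u_b=0$ on $\Lambda$, $u_b=H(b)$ on $\Gamma_b$, $u_b<H(b)$ on $\mathbb T\setminus\Gamma_b$, and $u_b(1)=G(b)$.*

*(b) The density of $\nu_b$ with respect to length is comparable to $\{x(\beta-x)\}^{-1/2}$ on $\Lambda$, and to $|z-1|\,|z-z_b|^{1/2}|z-\bar z_b|^{1/2}$ on $\Gamma_b$.*

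*(c) $1-\lambda_*/H(b)\asymp\min(b,1)^2$ and $H(b)-G(b)\le Cb^3$.*

*(d) On $[0,\infty]$, $G$ and $H$ are continuous, $H$ is strictly increasing and $G/H$ is nonincreasing. Moreover, $G(0)=H(0)=\lambda_*$, $G(\infty)=g(1)$ and $H(\infty)=g(-1)$. Here $g$ is the Green function of the complement of $\Lambda$ with pole at infinity, so $g(\pm1)=\operatorname{arcosh}(2/\beta\mp1)$.*

*Proof.* **Step 1: Endpoint values.** We have $\psi_0(s)=2k\{(s^2-k^2)(s^2-1)\}^{-1/2}$, whose integrals over $(0,k)$ and $(1,\infty)$ both equal $2kK(k)$. Since $\psi_b\le\psi_0/k$, dominated convergence gives continuity of $G$ and $H$.

The change of variable $s=(1-z)/(1+z)$ sends $z=1,\beta,0,-1,\infty$ to $s=0,k,1,\infty,-1$. It turns $\psi_\infty|ds|$ into $|dz|/\sqrt{z(z-\beta)}=|dg|$. This gives the values at $b=\infty$.

**Step 2: The case $b=0$.** On $\{|z|<1/\beta\}\setminus\Lambda$, using principal roots, define
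$$\Phi(z)=\int_z^1\frac{(1-\beta)\,d\zeta}{\zeta\sqrt{1-\beta/\zeta}\,\sqrt{1-\beta\zeta}}.\tag{7}$$
On the circle,
$$\Phi(e^{i\theta})=-i\Theta(\theta),\qquad \Theta(\theta)=\int_0^\theta\frac{1-\beta}{|1-\beta e^{iv}|}\,dv=\theta+O(|\theta|^3).\tag{8}$$
The period of $\Phi$ around $\Lambda$ is $-2i\Theta(\pi)$, so $\operatorname{Re}\Phi$ is single valued. It vanishes on $\mathbb T$. It is constant on $\Lambda$, where the integrand is imaginary, and the substitution of Step 1 shows that this constant is $\int_0^k\psi_0=\lambda_*$.

Put $u_0=\lambda_*-\operatorname{Re}\Phi$ in the unit disc and $u_0=\lambda_*+\log|z|$ outside. The sum of the two normal derivatives pointing away from $\mathbb T$ is $1-\Theta'\asymp|z-1|^2$. On $\Lambda$, the corresponding sum is $2(1-\beta)\{x(\beta-x)(1-\beta x)\}^{-1/2}$.

**Step 3: The case $b>0$.** Put $\bar y=\sqrt{1+b^2}$. Writing $s=b\tan v$ and $y=\bar y\sin v$, with $|\operatorname{Re}v|<\pi/2$, shows that $z\mapsto y(s)$ maps $\hat{\mathbb C}\setminus\Gamma_b$ conformally onto the plane cut along $\pm[\bar y,\infty)$. Under this map:

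- $\Lambda$ goes to $[a,1]$, the point $1$ goes to $0$, and $\infty$ goes to $-1$;
- $\mathbb T\setminus\Gamma_b$ goes to the imaginary axis;
- the inner and outer sides of a point of $\Gamma_b$ with $|s|=t>b$ go to $\eta$ and $-\eta$, where $\eta=\bar yt/\sqrt{t^2-b^2}$.

In the upper half-plane, let
$$\varphi(y)=\frac{b\sqrt{2(1+a)}}{(1+y)\sqrt{(a-y)(1-y)(\bar y^2-y^2)}},\qquad u_b=\operatorname{Re}\int_y^a\varphi,$$
with $\varphi(0)>0$, and extend $u_b$ by conjugation symmetry. The identities
$$\frac{dy}{\sqrt{\bar y^2-y^2}}=\frac{b\,ds}{s^2+b^2},\qquad y^2-1=\frac{b^2(s^2-1)}{s^2+b^2},\qquad y^2-a^2=\frac{a^2b^2(s^2-k^2)}{k^2(s^2+b^2)}$$
give $|\varphi\,dy|=|\psi_b\,ds|$, also for complex $s$.

The boundary phases of $\varphi$ on the real axis are as follows.

| Interval | $(-\infty,-\bar y)$ | $(-\bar y,-1)$ | $(-1,a)$ | $(a,1)$ | $(1,\bar y)$ | $(\bar y,\infty)$ |
|---|---|---|---|---|---|---|
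| Phase | $i$ | $-1$ | $1$ | $i$ | $-1$ | $-i$ |

Hence $u_b$ continues harmonically across the intervals of real phase and is constant on the others. It equals $0$ on $[a,1]$, $G(b)$ at $y=0$, and $\int_1^{\bar y}|\varphi|=H(b)$ on $[\bar y,\infty)$. Since $\varphi=O(|y|^{-3})$, it also equals $H(b)$ at $y=\infty$ and on $(-\infty,-\bar y]$. The residue of $\varphi$ at $-1$ is one, so $u_b(z)=\log|z|+O(1)$ as $z\to\infty$.

For $v>0$, we have $\partial_vu_b(iv)=\operatorname{Im}\varphi(iv)$ and
$$0<\arg\varphi(iv)=\tfrac12\{\arctan(v/a)-\arctan v\}\le\min\{\pi/4,\,C(1-a)\}.$$
Thus $u_b$ increases strictly to $H(b)$ along the imaginary axis, proving (a). Also $1-a^2=b^2(1-k^2)/(k^2+b^2)$, so $1-a\asymp b^2/\bar y^2$. Since $|\psi_b|\le C$ for $s\in i[0,b]$, integration along this segment gives $H-G\le Cb^3$.

**Step 4: The measure.** In the $y$ variable, the normal derivative into the upper half-plane is $\operatorname{Im}\varphi$. On $[a,1]$ this equals $|\varphi|$, which has the behavior required in (b).

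On $\Gamma_b$, the sum of the two normal derivatives in the $z$ variable is $(|\varphi(-\eta)|-|\varphi(\eta)|)\,|d\eta/d\theta|$. With $t=|\tan(\theta/2)|$, the formula for $\psi_b$ gives $|\varphi(\eta)\,d\eta/d\theta|\asymp1$. Furthermore,
$$\frac{|\varphi(-\eta)|^2}{|\varphi(\eta)|^2}-1=\frac{2(1-a)\eta}{(\eta-1)(\eta+a)}\asymp\frac{t\sqrt{t^2-b^2}}{\bar y(1+t^2)}=\tfrac14|z-1|\,|z-z_b|^{1/2}|z-\bar z_b|^{1/2}.$$
The last expression is bounded, so it is also comparable to the sum of normal derivatives.

For every $b\ge0$, Green's formula now shows that $u_b$ is subharmonic away from finitely many points, with Riesz density equal to these sums divided by $2\pi$. Continuity removes the exceptional points and excludes atoms. The growth at infinity gives total mass one, and Riesz representation gives $u_b=U^{\nu_b}+\mathrm{const}$. This proves (b).

**Step 5: Dependence on $b$.** For $s>1$ we have $y(s)\ge1$, and therefore $(1+a)/(2a)\le\psi_b/\psi_0\le1/a$. It follows that $(1-a)/2\le1-\lambda_*/H(b)\le1-a$, which completes (c).

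Let $b,b'\in(0,\infty)$ satisfy $H(b')\le H(b)$. The maximum principle on the complement of $\Lambda\cup\Gamma_{b'}$ gives
$$u_b/H(b)\le u_{b'}/H(b').\tag{9}$$
If $H(b')=H(b)$, then $u_b=u_{b'}$, and (a) forces $b=b'$. Thus $H$ is continuous and injective. It is increasing because $H(b)>H(0)$. Evaluating (9) at $1$ shows that $G/H$ is nonincreasing. □

In the next two lemmas, an *arc* is a subinterval of $\Lambda$ or a subarc of the closed upper or lower semicircle, and $|I|$ denotes length. Call a measure $\nu$ on an arc *regular* if all subarcs $I\subset I'$ satisfy
$$c\,(|I|/|I'|)^3\le\nu(I)/\nu(I')\le C\,(|I|/|I'|)^{1/2}.\tag{10}$$

The restrictions of $\nu_b$ to $\Lambda$ and to each half of $\Gamma_b$ are regular, uniformly in $b$. Indeed, $\nu_b(I)$ is comparable to $|I|$ times the expression in Lemma A.2(b), with each distance to a point $\zeta$ replaced by $|I|+\operatorname{dist}(I,\zeta)$. Passing to $I'$ multiplies each such quantity by a factor between $1/2$ and $|I'|/|I|$. On $\Lambda$, one of the two quantities is already of order one.

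If $\nu$ is regular and $\nu^I$ is its restriction to $I$ normalized to mass one, then
$$U^{\nu^I}(z)=\log\{|I|+\operatorname{dist}(z,I)\}+O(1)\qquad(z\in\mathbb C).\tag{11}$$
Only the lower bound for $\operatorname{dist}(z,I)<|I|$ needs an argument. It holds because (10) gives mass at most $C\sqrt x$ to any disc of radius $x|I|$.

The following lemma uses the center-of-mass discretization of Totik (1994) and Totik and Varga (2015).

**Lemma A.3** (Discretization). *If $\nu$ is regular and has integer mass $M$, there is a monic polynomial $Q$ of degree $M$ with $\log|Q|\le U^\nu+C$ on $\mathbb C$ and $\log|Q(1)|\ge U^\nu(1)-C$. The constant depends only on those in (10).*

*Proof.* Cut the arc into consecutive pieces $I_j$ of unit mass, with centers of mass $\zeta_j$. Take $Q=\prod_j(z-\zeta_j)$ and put
$$d_j(z)=\log|z-\zeta_j|-\int_{I_j}\log|z-\zeta|\,d\nu.$$
By (11), $d_j\le C$. The numbers $1-\zeta$, for $\zeta\in I_j$, lie in one quadrant. Hence $|1-\zeta_j|\ge2^{-1/2}\int_{I_j}|1-\zeta|\,d\nu$, and Jensen's inequality gives $d_j(1)\ge-\log\sqrt2$.

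If $\operatorname{dist}(z,I_j)\ge3|I_j|$, expand the logarithm about $\zeta_j$. The linear term integrates to zero, so $|d_j(z)|\le C|I_j|^2/\operatorname{dist}(z,I_j)^2$. It therefore suffices to bound
$$\sum_j\min\{1,|I_j|^2/\operatorname{dist}(z,I_j)^2\}$$
uniformly in $z$.

Let $I_i$ contain a point of the arc nearest to $z$. Then $\operatorname{dist}(z,I_j)\ge\frac12\operatorname{dist}(I_i,I_j)$. For $l\ge1$, consider the indices with $2^l\le j-i<2^{l+1}$, and let $I'$ be the union of the pieces with $0<j-i<2^{l+1}$. For each index considered, the arc between $I_i$ and $I_j$ carries at least a quarter of $\nu(I')$. The upper bound in (10) then gives $\operatorname{dist}(I_i,I_j)\ge c|I'|$. The lower bound gives $|I_j|\le C2^{-l/3}|I'|$.

Since these lengths sum to at most $|I'|$, the indices contribute at most $C2^{-l/3}$ in total. Sum over $l$, treat $j<i$ symmetrically, and add at most three for $|j-i|\le1$. □

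**Lemma A.4** (Polynomial filters). *For $0\le b<\infty$ and each integer $m\ge1$, there is a real polynomial $Q$ of degree at most $m$ with $Q(0)=0$, $Q(1)=1$ and*
$$|Q(z)|\le Ce^{m\{u_b(z)-u_b(1)\}}\qquad(|z|\le2).\tag{12}$$
*There is also such a polynomial $\widetilde Q$ satisfying (12) with the additional factor $\delta/(\delta+|z-1|)$ on the right, where $\delta=b+m^{-1/3}$.*

*Proof.* The maximum principle gives $0\le u_b\le H(\infty)+\log2$ on $|z|\le2$. Thus $z$ serves when $m\le4$, and changing $m$ by four affects only constants.

Otherwise, split $(m-4)\nu_b$ among $\Lambda$ and the two halves of $\Gamma_b$. Rescale each part to round its mass up to an integer. By (11), the added potential is bounded above on $|z|\le2$. It is bounded below at $1$, because each of the three arcs has $|I|+\operatorname{dist}(1,I)\ge1$. Apply Lemma A.3 to each part, multiply the three polynomials by $z$, and divide by the value at $1$. Taking real parts of the coefficients preserves the bound by symmetry.

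For $\widetilde Q$, choose a large constant $C_1$. If $C_1\delta>1$, the additional factor is bounded below and $Q$ suffices. Otherwise let $I\subset\Gamma_b$ be the upper arc of length $C_1\delta$ starting at $z_b$. Lemma A.2(b) gives $(m-4)\nu_b(I)\ge cC_1^3\ge2$. Subtracting $\nu_b^I$ from $(m-4)\nu_b$ therefore lowers the density by at most half and preserves regularity. By (11), it subtracts $\log(\delta+|z-1|)+O(1)$ from the potential. Repeat the construction with this measure. □

## B DETAILED PROOFS

### B.1 Proof of Theorem 4.2

We prove upper bounds for $r_T\ge R_T$, and lower bounds through Lemma A.1. Recall that $B^2e^{-L}=S$.

**Step 1: Upper bounds for $T\ge T^*$.** Apply Lemma A.4 with $b=0$ and $m=\lceil T^*\rceil\asymp L$. Since $m\lambda_*\ge L/2$,
$$\|\widetilde Q\|_\Lambda\le Cm^{-1/3}e^{-L/2},\qquad\|\widetilde Q\|_2^2\le Cm^{-1/3}.$$
Hence $r_T\le CSL^{-1/3}$.

The other polynomial satisfies $\|Q\|_\Lambda\le Ce^{-L/2}$ and $|Q|\le C$ on $\mathbb T$. By (8), $u_0(z)-u_0(1)-\log|z|=O(|z-1|^3)$ near $1$. Thus $Q(z)z^{-m}$ is bounded on a disc of radius $cm^{-1/3}$ about $1$. The Schwarz lemma gives
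$$|Q(z)-z^m|\le C\min\{1,m^{1/3}|z-1|\}\qquad(z\in\mathbb T).$$

Let $\ell=T-m+1\ge T-T^*$ and $D(z)=\ell^{-1}\sum_{t=0}^{\ell-1}z^t$. The polynomial $P=QD$ is feasible in (3). Since $|D(z)|\le2/(\ell|z-1|)$ on the closed disc,
$$B\|P\|_\Lambda\le C\sqrt S/\ell,\qquad\|P-z^mD\|_2\le CL^{1/6}/\ell.\tag{13}$$
Using $\|D\|_2=\ell^{-1/2}$, we obtain $\sqrt{r_T/S}\le\ell^{-1/2}+CL^{1/6}/\ell$. This implies
$$\sqrt{S/r_T}\ge\sqrt{T-T^*}-CL^{1/6},$$
and also $r_T\le CS/\ell$ when $\ell\ge L^{1/3}$. These are the upper bounds on risk in (ii).

**Step 2: Lower bound for $T\ge T^*$.** Let $x\ge0$ be the largest multiple of $\pi/\Theta(\pi)$ not exceeding $T^*$. Then $W=e^{x\Phi}$ is single valued, $W(1)=1$, $|W|=1$ on $\mathbb T$, and $|W|\le e^{L/2}$ inside. Put
$$F(z)=\frac{W(z)-z^{-T-1}}{z-1},$$
which is holomorphic near $\mathbb T$.

Let $\deg P\le T$, and move the contour of $\oint_{\mathbb T}PF\,dz$ to a slightly larger circle. The term containing $z^{-T-1}$ integrates to zero there, because it is $O(z^{-2})$ at infinity. Shrinking the contour for the other term yields
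$$P(1)=\frac1{2\pi i}\oint_{\mathbb T}PF\,dz-\frac1{2\pi i}\oint_\Lambda\frac{PW}{z-1}\,dz,$$
where the last contour runs along both sides of $\Lambda$. Hence (6) holds with
$$\kappa_1=e^{L/2}/(1-\beta),\qquad\kappa_2=\|F/\sqrt f\|_2.$$
By (5) and $|z-1||F|\le2$, we have $S\kappa_2^2\le\|F\|_2^2+C$.

Put $\ell'=T+1-x=T-T^*+O(1)$. By (8), for $|\theta|\le\pi$,
$$|F(e^{i\theta})|\le\Big|\frac{\sin(\ell'\theta/2)}{\sin(\theta/2)}\Big|+C\,\frac{\min(1,x|\theta|^3)}{|\theta|}.$$
The first term has squared norm at most $\ell'+1$, since $\sin^{-2}(\theta/2)\le4\theta^{-2}+1$. The second has squared norm at most $Cx^{1/3}$. Lemma A.1 gives
$$S/R_T\le S(\kappa_2^2+\pi^2\kappa_1^2/B^2)\le\big(\sqrt{T-T^*}+CL^{1/6}\big)^2.$$
This completes (ii), and also (i) at $\rho=1$.

**Step 3: The range $T\le T_0$.** Here $b=\infty$, $\gamma_\beta(\rho)L=2Tg(1)$ and $1-\rho\asymp1$. The Bernstein–Walsh inequality
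$$|P(z)|\le e^{Tg(z)}\|P\|_\Lambda\qquad(\deg P\le T)\tag{14}$$
gives (6) with $\kappa_1=e^{Tg(1)}$ and $\kappa_2=0$, and hence the lower bound.

For the upper bound, take $z$ times the Chebyshev polynomial of degree $T-1$ for $\Lambda$, normalized at $1$. Its norm on $\Lambda$ is at most $Ce^{-Tg(1)}$. The level curves of $g$ are ellipses with foci $0$ and $\beta$, so $g\le g(-1)$ on $\mathbb T$. As $2Tg(-1)\le L$, (14) yields $r_T\le CB^2e^{-2Tg(1)}$.

**Step 4: Upper bound for $T_0<T<T^*$.** Now $0<b<\infty$, $T\asymp L$, $2TH(b)=L$ and $2TG(b)=\gamma_\beta(\rho)L$. Use $\widetilde Q$ from Lemma A.4 with $m=T$. Then
$$\|\widetilde Q\|_\Lambda^2\le C\min(\delta,1)e^{-2TG(b)},\qquad\|\widetilde Q\|_2^2\le C\min(\delta,1)e^{L-2TG(b)}.$$
Lemma A.2(c) gives $\min(\delta,1)\asymp\sqrt{1-\rho}+L^{-1/3}$, as required.

**Step 5: Lower bound for $T_0<T<T^*$.** If $b<L^{-1/3}$, then $(1-\gamma_\beta(\rho))L=2T(H-G)\le C$. The claimed order is therefore $SL^{-1/3}$, and the constants from Step 2 for degree $\lceil T^*\rceil$ prove the bound.

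Suppose $b\ge L^{-1/3}$. Write $b_-=\min(b,1)$ and $b_+=\max(b,1)$. We claim that
$$\deg P\le T,\quad\|P\|_\Lambda\le1,\quad\|P\|_2^2\le b_-e^L\quad\Longrightarrow\quad|P(1)|\le Ce^{TG(b)}.\tag{15}$$
Put $p=e^{-L/2}P$. Let $\omega$ be harmonic measure at $1$ for $\hat{\mathbb C}\setminus(\Lambda\cup\Gamma_b)$. The function $\log|P|-Tu_b$ is subharmonic on this domain, including infinity. Hence
$$\log|P(1)|-TG(b)\le\int_{\Gamma_b}\log^+\frac{|p|}{\sqrt{b_+}}\,d\omega+\tfrac12\omega(\Gamma_b)\log b_+.\tag{16}$$

On $\Gamma_b$, the measure $\omega$ is dominated by harmonic measure at $1$ for $\hat{\mathbb C}\setminus\Gamma_b$. The Möbius map $v=b\cot(\theta/2)$ takes $\Gamma_b$ to $[-1,1]$ and $1$ to infinity, so the latter measure is the arcsine law in $v$. Moreover,
$$\int_{-1}^1|p|^2dv\le\pi(b+b^{-1})\|p\|_2^2\le2\pi b_+.$$
The arcsine density belongs to $L^{3/2}$, and $(\log^+r)^3\le Cr^2$. Hölder's inequality therefore bounds the first term of (16) by a constant.

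For the second term, let $g_{-1}$ be the Green function of $\hat{\mathbb C}\setminus\Lambda$ with pole at $-1$. It is nonnegative and superharmonic there, and at least $\log b-C$ on $\Gamma_b$. Thus $\omega(\Gamma_b)(\log b-C)\le g_{-1}(1)$. This proves (15).

By homogeneity and (5), inequality (6) holds with
$$\kappa_1=Ce^{TG(b)},\qquad\kappa_2=\frac{Ce^{TG(b)}}{B\sqrt{b_-}}.$$
Lemma A.1 gives $R_T\ge c\,b_-B^2e^{-2TG(b)}$. Since $b_-\asymp\sqrt{1-\rho}+L^{-1/3}$ in this case, the proof is complete. □

In every case we have found constants in (6) with
$$\kappa_2+\kappa_1/B\le C/\sqrt{r_T}.\tag{17}$$

### B.2 Proof of Theorem 4.3

**(i)** A design with $N$ units in total can be simulated with $N$ units per period. Conversely, it may use $\lfloor N/T\rfloor$ units in every period. Both choices give $L\sim\log N$. Apply Theorem 4.2 and the continuity of $\gamma_\beta$, which follows from Lemma A.2(d).

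**(ii)** Let $w$ be the coefficients of the polynomial in (13), computed with $S=\sigma^2/N$. With constants now allowed to depend on $\rho$, we have $\ell\asymp T\asymp L$. The squared bias is $o(1/N)$, and
$$\|w\|_1\le1+C\sqrt T\,L^{1/6}/\ell=1+o(1).$$
Give arm $d$ in period $t$ exactly $\lceil(N-2T)|w_t|\sigma_d/(\|w\|_1\sigma)\rceil$ units. This respects the budget, and $\sum_tw_t\Delta_t$ has variance at most $\sigma^2\|w\|_1^2/(N-2T)$.

For the lower bound, take a constant effect $\vartheta\in\mathbb R$ and the baseline of Lemma A.1. Any design can be simulated from $N$ independent $\mathcal N(\vartheta/\sigma,1)$ variables, for which the minimax risk is $\sigma^2/N$. □

### B.3 Proof of Theorem 4.4

**(i)** The exponent is linear in $\rho$ while $b=\infty$, and equals $G(b)/H(b)$ afterwards. The claims follow from Lemma A.2(a) and (d).

**(ii)** Fix $a\in(0,1)$ and let $k\to0$ with $b^2=k^2(1-a^2)/(a^2-k^2)$, so that $y(k)=a$. Since $y(s)\to1$ uniformly on $s\ge1$,
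$$\frac{H(b)}k\to\frac{\pi(1+a)}{2a},\qquad\frac{\lambda_*}{H(b)}\to\frac{2a}{1+a}=:\rho.$$
From $G(b)=\int_0^a\varphi$, followed by the substitution $v^2=(a-y)/(1+y)$,
$$\begin{aligned}\frac{G(b)}k&\to\frac{(1+a)\sqrt{2(1-a)}}a\int_0^a\frac{dy}{(1+y)^{3/2}(1-y)\sqrt{a-y}}\\&=\frac{2\sqrt{2(1-a)}}a\int_0^{\sqrt a}\frac{1+v^2}{1-a+2v^2}\,dv\\&=\frac{1+a}a\Big\{\sqrt{\rho(1-\rho)}+\arcsin\sqrt\rho\Big\}.\end{aligned}$$
Thus (4) holds along arguments converging to any given $\rho\in(0,1)$. Monotonicity of $\gamma_\beta$ and continuity of the limit give (4) at fixed $\rho$. The case $\rho=1$ is immediate.

**(iii)** For $\beta<x<1$, we have $(1-\beta/x)(1-\beta x)<(1-\beta)^2$. By (7), $\lambda_*=\Phi(\beta)>\log(1/\beta)$. Finally, $K(0)=\pi/2$ gives $\lambda_*\sim\pi(1-\beta)/2$. □

### B.4 Proof of Theorem 4.5

**(i)** The error is Gaussian, with squared bias plus variance at most $r_t$. By Cauchy–Schwarz and the normal tail bound, its absolute value exceeds $\sqrt{r_t(1+x^2)}$ with probability at most $e^{-x^2/2}$. Take $x^2=2\log(t(t+1)/\alpha)$ and sum over $t$.

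**(ii)** Put $\vartheta=c\epsilon\sqrt{r_T}$. By (17) and Lemma A.1, for small enough $c$, the model $\mathbb P_\vartheta$ is admissible and its data through period $T$ are within total variation distance $\epsilon$ of those under $\mathbb P_0$. An interval shorter than $\vartheta$ misses $0$ or $\vartheta$. Under $\mathbb P_0$, the probabilities that these misses occur by time $T$ are at most $\alpha$ and $\alpha+\epsilon$. □

### B.5 Proof of Proposition 5.1

For $1\le j\le T^2$, let $\hat\tau^{(j)}$ and $r^{(j)}$ be given by (3) with $\Lambda=[0,j/T^2]$. The $r^{(j)}$ are nondecreasing and lie in $[S/T,2B^2]$. Set $x^2=4(L+2\log T)$ and
$$I^{(j)}=\hat\tau^{(j)}\pm\sqrt{r^{(j)}(1+x^2)}.$$
Take the smallest $j$ for which $\bigcap_{i\ge j}I^{(i)}$ is nonempty, and report the midpoint of this intersection.

Let $j_0=\lceil\beta T^2\rceil$. Since $g(\beta+T^{-2})\le C/T$, inequality (14) gives $r^{(j_0)}\le Cr_T$. Except with probability $T^2e^{-x^2/2}$, all intervals with $i\ge j_0$ cover $\tau_\infty$. On that event the squared error is at most $4(1+x^2)r^{(j_0)}$.

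The reported point always belongs to $I^{(T^2)}$, so the fourth moment of its error is at most $Cx^4B^4$. By Cauchy–Schwarz, the exceptional event contributes at most $Cx^2B^2Te^{-x^2/4}=Cx^2S/T$. Since $S/T\le r_T\le CR_T$, the result follows. □

### B.6 Proof of Theorem 5.2

**Step 1: Upper bound.** Keep half the users in each arm. The control mean is always $p_0\phi$. Spectral expansion in $L^2(p_1)$ gives the treated mean
$$p_0M_1^t\phi=p_1\phi+\sum_jA_j\beta_j^t,\qquad\sum_j|A_j|\le\|p_0/p_1\|_{L^2(p_1)}\|\phi\|_{L^2(p_1)}\le\sqrt{C_0}.$$
Users are independent and outcomes are bounded, so $\operatorname{Var}(\sum_tw_t\Delta_t)\le CT\|P_w\|_2^2/n$. Apply the bound on (3) with $B=\sqrt{C_0}$ and $S=CT/n$.

**Step 2: A signed measure with small moments.** Apply Lemma A.1 and (17) with $B=1$, $q=0$, $S=1/n$ and duration $T+2$. We obtain $\vartheta=n^{-\gamma_\beta(\rho)/2+o(1)}$ and amplitudes with $\sum_j|A_j|\le1$ such that
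$$\Big|\vartheta+\sum_jA_j\beta_j^t\Big|\le n^{-1/2}\qquad(1\le t\le T+2).$$
Since $\rho<1$, we have $\vartheta\gg n^{-1/2}$. Define $\chi=T^{-3}\sum_jA_j\beta_j(1-\beta_j)\delta_{\beta_j}$. Its total variation norm is at most $1/4$. For large $n$,
$$\Big|\int x^t\,d\chi\Big|\le\frac{2}{T^3\sqrt n}\quad(0\le t\le T),\qquad\Big|\int\frac{d\chi}{1-x}\Big|\ge\frac{\vartheta}{2T^3}.\tag{18}$$

**Step 3: Two models.** Put $\varrho=|\chi|/\|\chi\|$ and use the states $(x,\pm)$, with $x$ in its support. In model $\iota\in\{0,1\}$, set
$$p_0(x,\pm)=\tfrac12\{\varrho(x)\pm\iota\chi(x)\},\qquad\phi(x,\pm)=\tfrac12\pm\tfrac1{4T}.$$
The kernel $M_0$ redraws the state from $p_0$. The kernel $M_1$ keeps it with probability $x$ and otherwise redraws it from $p_0$.

Then $M_1$ is reversible for $p_1=p_0/\{Z(1-x)\}$, where $Z=\int(1-x)^{-1}d\varrho\le1/(1-\beta)$. In particular, $p_0\le C_0p_1$. On $L^2(p_1)$, the kernel $M_1$ is multiplication by $x$ plus a positive semidefinite operator of rank one. By interlacing, its nontrivial eigenvalues lie in $[0,\beta]$. Both models are therefore admissible.

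The target is zero in model $0$. In model $1$ it is
$$\frac1{4T}\Big\{\frac1Z\int\frac{d\chi}{1-x}-\int d\chi\Big\},$$
whose absolute value is at least $c\vartheta/T^4$ by (18).

**Step 4: Indistinguishability.** Fix one user's assignment sequence. Attach to each draw from $p_0$ its sign and the number of consecutive treated periods it would survive, truncated at $T$. The user's sign path is a function of at most $T+1$ independent such pairs. By (18), the probability of each value of a pair differs between the models by at most $2T^{-3}n^{-1/2}$. The laws of the sign path thus differ by at most $C/(T\sqrt n)$ in total variation.

Given any sign path, every outcome string of length $t\le T$ has probability between $2^{-t-1}$ and $2^{-t+1}$. Its probabilities in the two models therefore have ratio $1+O(1/(T\sqrt n))$. Hence the predictive probabilities of the next outcome differ by $O(1/(T\sqrt n))$, and both lie in $[1/4,3/4]$.

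Under an adaptive design, assignments depend only on observed data and the seed. The likelihood therefore factors into a design term and these individual-user terms. The chain rule bounds the Kullback–Leibler divergence of the full panel by
$$nT\cdot\frac{C}{T^2n}\to0.$$
Le Cam's two-point bound gives risk at least $c\vartheta^2/T^8=n^{-\gamma_\beta(\rho)+o(1)}$. □
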